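# Breakpoints Detect the Depth of Generic ReLU Networks, Weighted Breakpoints Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every continuous piecewise linear function is computed by a ReLU network with two hidden layers, yet networks with generic parameters obey an infinite depth hierarchy. We ask whether this hierarchy survives when the function and its breakpoint complex need only be reproduced approximately. We measure the complex by its $p$-mass, the sum over all facets of the volume times the $p$-th power of the absolute weight. For $p=0$ the hierarchy survives at every level: on an open set of parameters, every sufficiently accurate shallower generic network, of any width, has a definite excess of breakpoints. For every $0<p\le1$ it collapses to exactly two hidden layers. In particular, every weighted breakpoint complex is a weak limit of complexes of generic networks with two hidden layers. We also show that every convex function can be approximated by networks with two hidden layers that remain convex under all small perturbations of their parameters.

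## 1 Introduction

Two recent results give opposite accounts of depth in ReLU networks of unlimited width. Brunck et al. (2026) and Zimmermann (2026) show that two hidden layers compute every continuous piecewise linear (CPWL) function. Grillo and Montúfar (2026, Proposition 6.1) show that every architecture with input and hidden widths at least two has an open set of parameters whose functions are computed by no shallower *generic* network.

The two statements are reconciled by exact cancellation. A shallower representation creates facets that do not belong to the function and removes them with other neurons. An arbitrarily small perturbation brings these facets back at full weight. For instance, $[x_1]_+-[x_1-\varepsilon]_+$ has no breakpoints for $\varepsilon=0$, and two hyperplanes of weights $\pm1$ otherwise. A perturbed exact representation therefore approximates the values of a function, but need not approximate its breakpoint complex. This suggests the following question.

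> *Can a shallower generic network approximate a function together with its weighted breakpoint complex?*

To make it precise, let $B(f)$ be the breakpoint set of $f$, let $c_f$ be the weight that records the jump of the gradient across a facet, and let $\Omega=(-1,1)^d$. For $0\le p\le1$ we consider the *$p$-mass*
$$
M_p(f)=\int_{B(f)\cap\Omega}|c_f|^p .
$$
Thus $M_0$ is the volume of the breakpoint set and $M_1$ is the total variation of the Hessian. The $p$-mass is lower semicontinuous under uniform convergence. The issue is whether shallower generic approximations must have an excess.

The signs of the weights raise a parallel issue. A CPWL function is convex exactly when all its weights are nonnegative, and a perturbed cancellation produces weights of both signs.

> *How many hidden layers are needed to approximate convex functions by networks whose convexity survives perturbation?*

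### 1.1 Our Contributions

We answer both questions for scalar outputs and every input dimension $d\ge2$.

1. **Stability for $p=0$:** Every architecture with $L\ge2$ hidden layers of width at least two has an open set of parameters $\theta$ with the following property. For some $\delta>0$, every generic network with fewer hidden layers that is $\delta$-close to $f_\theta$ has breakpoint volume at least $M_0(f_\theta)+\delta$, whatever its width (Theorem 3.4). The case of zero error is the generic depth hierarchy.

2. **Collapse for $0<p\le1$:** Every CPWL function is approximated, uniformly and in $p$-mass, on open sets of parameters with two hidden layers (Theorem 4.5). One hidden layer does not suffice (Proposition 4.6).

3. **Density of Generic Complexes:** The weighted complexes themselves converge as measures (Corollary 4.7). Generic networks with two hidden layers are also dense in energy among all functions of bounded Hessian–Schatten variation (Corollary 4.8).

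4. **Stable Convexity:** Every continuous convex function on the cube is approximated on open sets of parameters with two hidden layers, all of which compute convex functions on $\mathbb R^d$ (Theorem 5.3). Again two is optimal.

### 1.2 Related Work

**Depth Hierarchies.** The study of exact depth hierarchies was initiated by Hertrich et al. (2021). Lower bounds hold under restrictions such as integer weights (Haase et al., 2023) or compatibility with the braid arrangement (Grillo et al., 2025). The closest result to Section 3 is the generic hierarchy of Grillo and Montúfar (2026), which builds on the dependency graph of Phuong and Lampert (2020). Its proof compares two identical breakpoint complexes and so requires exact equality of functions. Separations for approximation, such as those of Telgarsky (2016) and Safran (2026), bound the width of the shallower network. Our lower bound allows both an error and unlimited width. The invariant behind it is a parallel version of the free cuts in binary space partitions (Paterson and Yao, 1990).

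**Size of the Breakpoint Complex.** Hanin and Rolnick (2019) use $M_0$ as a measure of complexity. Aziznejad et al. (2023) use the Hessian–Schatten variation, which equals $M_1$ on CPWL functions. The intermediate masses are analogous to the concave costs of branched transport (Xia, 2003). Ambrosio et al. (2023) prove that CPWL functions are dense in energy for the Hessian–Schatten variation. Combined with Brunck et al. (2026), this gives approximating networks with two hidden layers, but no control once their parameters are made generic. Section 4 supplies this control and uses the theorem of Brunck et al. as an input. Obstructions for one hidden layer of bounded norm go back to Ongie et al. (2020), and Proposition 4.6 is of that type.

**Convex Networks.** Input convex networks (Amos et al., 2017) enforce convexity through the signs of the weights. They approximate all convex functions when the depth may grow (Chen et al., 2019), and need unbounded depth for exact representation (Bakaev et al., 2025). Gagneux et al. (2025) characterize convexity of general ReLU networks and exhibit a convex network with two hidden layers that has no input convex counterpart of the same architecture. Theorem 5.3 shows that, with two hidden layers, the interior of the set of convex parameters is already universal. Its proof modulates small, rapid oscillations, an idea familiar from Nash (1954).

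## 2 Preliminaries

**Notation.** Throughout, $d\ge2$, $\Omega=(-1,1)^d$ and $P=[-1,1]^d$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm on $P$. Lebesgue measure is $|\cdot|$. The $(d-1)$-dimensional Hausdorff measure is $\operatorname{vol}$, and integrals over hypersurfaces refer to it.

**Weighted Complexes.** Let $f\colon\mathbb R^d\to\mathbb R$ be CPWL, with finitely many pieces. The set $B(f)$ consists of the points near which $f$ is not affine. If a facet $\sigma$ of a compatible complex lies in $\{h=0\}$, with $h$ affine and $\|\nabla h\|=1$, then near its relative interior $f$ equals $c_f(\sigma)[h]_+$ plus an affine function. This defines the weight $c_f$ almost everywhere on $B(f)$. For open $U\subseteq\Omega$ we put $M_p(f;U)=\int_{B(f)\cap U}|c_f|^p$.

**Generic Networks.** A parameter $\theta$ of an architecture $(d,n_1,\dots,n_L,1)$ has preactivations $z^{(\ell)}$, activations $a^{(\ell)}=[z^{(\ell)}]_+$ and realized function $f_\theta$. The signs of the preactivations define its *canonical complex*. The *bent hyperplane* of a neuron is the zero set of its preactivation within the cells on which that preactivation is nonconstant.

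We use *generic* in the sense of Grillo and Montúfar (2026, Definition 3.1). We need only the following facts, from their Lemmas 3.2, 3.5 and 3.7.

- **(G1)** The generic parameters contain an open dense set.
- **(G2)** For generic $\theta$, every face of codimension $k$ of the canonical complex lies in exactly $k$ bent hyperplanes.
- **(G3)** For generic $\theta$, a facet has weight zero only if, in some layer, all preactivations are negative on its relative interior.

If $f_\theta$ is affine near a point of a facet, then that facet has weight zero. Hence (G3) gives:

- **(V)** If $\theta$ is generic and $x$ lies on a facet of its canonical complex, then $x\in B(f_\theta)$ or $f_\theta$ is constant near $x$.

**Lemma 2.1.** *Let $f$ and $g_k$ be CPWL with $\|g_k-f\|_\infty\to0$. Then $\liminf_k M_p(g_k;U)\ge M_p(f;U)$ for all $0\le p\le1$ and all open $U\subseteq\Omega$.*

*Proof.* For each facet $\sigma$ of nonzero weight, with unit normal $e$, choose a compact set $K_\sigma\subseteq\operatorname{relint}(\sigma)\cap U$. For small $r$, the cylinders $K_\sigma+[-r,r]e$ are disjoint, lie in $U$ and meet no other facet. On the segment $x+[-r,r]e$, the difference between the mean slopes of $g_k$ on the two halves tends to $c_f(\sigma)$, uniformly in $x\in K_\sigma$.

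For almost every $x$, the segment meets $B(g_k)$ only transversally and in relative interiors of facets. At each such point the slope jumps by at most $|c_{g_k}|$. By subadditivity, the sum of $|c_{g_k}|^p$ over these points is at least $|c_f(\sigma)|^p-o(1)$. For $p=0$ this says that there is at least one such point. Now integrate over $K_\sigma$, use that orthogonal projection does not increase the volume of a facet, and let $K_\sigma$ exhaust $\operatorname{relint}(\sigma)\cap U$. ∎

## 3 Breakpoint Volume Detects Depth

In this section we define an invariant of $B(f)$ that bounds the depth of any generic approximation without excess volume. We then construct open sets of parameters on which the invariant is as large as the depth.

### 3.1 Cut Depth

**Definition 3.1.** Let $f$ be CPWL and $T_0=\emptyset$. A *cut of round $r$* is a nonempty set $H\cap C$ contained in $B(f)$, where $H$ is a hyperplane and $C$ is a component of $\Omega\setminus T_{r-1}$. Let $T_r$ be the union of $T_{r-1}$ and all cuts of round $r$. The *cut depth* of $f$ is the least $r$ with $T_r=B(f)\cap\Omega$, or $\infty$ if there is none.

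Each round has finitely many cuts. By induction, $T_r$ is closed in $\Omega$ and the components of its complement are convex.

**Proposition 3.2.** *Let $f$ be CPWL and not constant on any nonempty open subset of $\Omega$. Let $g_k$ be generic networks with $L$ hidden layers and arbitrary widths, such that $\|g_k-f\|_\infty\to0$ and $\limsup_k M_0(g_k)\le M_0(f)$. Then $f$ has cut depth at most $L$.*

*Proof.* Let $S_{k,\ell}$ be the set of points near which some activation in the first $\ell$ layers of $g_k$ is not affine. It is covered by facets of the canonical complex. We claim that every compact subset of $\Omega\setminus T_\ell$ misses $S_{k,\ell}$ for large $k$. For $\ell=L$, the claim shows that $f$ is locally affine on $\Omega\setminus T_L$, which proves the proposition.

The claim is trivial for $\ell=0$. Suppose it holds for $\ell-1$ and fails for $\ell$. Along a subsequence, there are $x_k\in S_{k,\ell}$ converging to some $x\in\Omega\setminus T_\ell$. Let $C$ be the component of $\Omega\setminus T_{\ell-1}$ containing $x$. On any fixed open convex set with compact closure in $C$, the preactivations of layer $\ell$ are affine for large $k$. One of them is therefore nonconstant near $x_k$ and vanishes at $x_k$. Let $H_k$ be its zero hyperplane. Along a further subsequence, $H_k$ converges to a hyperplane $H\ni x$.

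Since $x\notin T_\ell$, the set $H\cap C$ is not a cut. Hence there is a closed ball $D\subseteq C\setminus B(f)$, of radius $2r$ say, centered at a point $y\in H$. Applying the induction hypothesis to a neighborhood of $\operatorname{conv}(D\cup\{x\})$ gives $H_k\cap D\subseteq S_{k,\ell}$ for large $k$.

Choose a unit vector $e$ that is not parallel to $H$ and satisfies $\nabla f(y)\cdot e\ne0$. Consider the segments $y'+[-r,r]e$ with $y'\in H_k$ and $\|y'-y\|\le r$. If one of them missed $B(g_k)$, then $g_k$ would be affine along it and, by (V), constant near $y'$. It would then be constant along the segment. This is impossible for large $k$, because the values of $f$ at the endpoints differ by $2r|\nabla f(y)\cdot e|$.

All these segments therefore meet $B(g_k)$. Projecting along $e$ gives $\operatorname{vol}(B(g_k)\cap D)\ge c$ for some $c>0$ independent of $k$. Lemma 2.1 for $U=\Omega\setminus D$ now yields $\liminf M_0(g_k)\ge M_0(f)+c$ along the subsequence, a contradiction. ∎

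### 3.2 A Stable Hierarchy

**Lemma 3.3.** *Let $L\ge2$ and $n_1,\dots,n_L\ge2$. The architecture $(d,n_1,\dots,n_L,1)$ has a nonempty open set of generic parameters $\theta$ such that $f_\theta$ is nowhere locally constant on $\Omega$ and has cut depth at least $L$.*

*Proof.* Let $\theta_0$ be a parameter with
$$
z^{(1)}_1=x_1,\qquad z^{(1)}_2=x_2+2,\qquad z^{(\ell+1)}_1=a^{(\ell)}_2-2-\tfrac1L,\qquad z^{(\ell+1)}_2=a^{(\ell)}_1+2,
$$
and all other preactivations equal to $1$. For $\theta$ near $\theta_0$, every preactivation except the first of each layer is positive on $P$. Let $A_\ell$ be the affine function obtained from $z_1^{(\ell)}$ by replacing every ReLU with the identity, and put
$$
\Pi_\ell=\{x\in\Omega\mid A_1(x),\dots,A_{\ell-1}(x)>0,\ A_\ell(x)=0\}.
$$
Near $\Pi_\ell$ we have $z_1^{(k)}=A_k$ for $k\le\ell$.

At $\theta_0$ we have $A_1=x_1$, $A_2=x_2-1/L$ and $A_{\ell+2}=A_\ell-1/L$. For $\ell<L$, the gradients of $A_\ell$ and $A_{\ell+1}$ are thus independent, and there is a point $y_\ell\in\Pi_\ell$ with $A_{\ell+1}(y_\ell)=0$. Both properties persist near $\theta_0$. They imply $y_\ell\in\overline{\Pi_{\ell+1}}$.

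Fix any activation pattern in which the second neuron of every layer is active. Consider the gradients of the output and of all preactivations, and for $\ell<k$ the coefficient with which $a_1^{(\ell)}$ enters $z_1^{(k)}$. These are nonzero polynomials in $\theta$, as the paths through the second neurons show. By (G1), there is a nonempty open set of generic parameters near $\theta_0$ on which none of them vanishes. Let $\theta$ lie in this set. Then $f_\theta$ is nowhere locally constant on $\Omega$, and within $\Omega$ the bent hyperplanes are the zero sets of the preactivations.

*Claim: if a cut $H\cap C$ meets $\Pi_\ell$, then $H=\{A_\ell=0\}$.* Otherwise the intersection has dimension $d-2$. Choose a point $y$ in it that lies in no face of smaller dimension. Near $y$, both $H$ and $\Pi_\ell$ are covered by facets, so $y$ lies in the relative interior of a face of dimension $d-2$. By (G2), exactly two preactivations vanish at $y$. They are $z_1^{(\ell)}$ and $z_1^{(k)}$ for some $k>\ell$. Near $y$ we therefore have
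$$
z_1^{(k)}=A+\gamma[A_\ell]_+
$$
with $A$ affine and $\gamma\neq0$. Every breakpoint near $y$ is a zero of $A_\ell$ or of $z_1^{(k)}$, so $z_1^{(k)}$ vanishes on $H$ near $y$. But $[A_\ell]_+$ is not affine on $H$ near $y$. This proves the claim.

We now show by induction that $\Pi_\ell\cap T_{\ell-1}=\emptyset$. This is clear for $\ell=1$. Suppose it holds for some $\ell<L$, and that $\Pi_{\ell+1}$ first meets $T_r$ in a round $r\le\ell$. The convex set $\Pi_{\ell+1}$ lies in one component $C$ of $\Omega\setminus T_{r-1}$, and $\{A_{\ell+1}=0\}\cap C$ is a cut by the claim. The point $y_\ell$ lies in $\overline C$ and in $\Omega\setminus T_{r-1}$, hence in $C$. This cut therefore meets $\Pi_\ell$, contradicting the claim.

Finally, $\Pi_L\subseteq B(f_\theta)$ by (V). Hence $T_{L-1}\ne B(f_\theta)\cap\Omega$. ∎

**Theorem 3.4.** *Let $L\ge2$ and $n_1,\dots,n_L\ge2$. The architecture $(d,n_1,\dots,n_L,1)$ has a nonempty open set $\mathcal U$ of generic parameters with the following property. For every $\theta\in\mathcal U$ there is $\delta>0$ such that every generic network $g$ with fewer than $L$ hidden layers, of arbitrary widths, satisfies*
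$$
\|g-f_\theta\|_\infty<\delta\quad\Longrightarrow\quad M_0(g)\ge M_0(f_\theta)+\delta .
$$

*Proof.* Take $\mathcal U$ from Lemma 3.3. If no $\delta$ works for $\theta$, choose a counterexample for each $\delta=1/k$ and pass to a subsequence of common depth. Proposition 3.2 then shows that the cut depth of $f_\theta$ is less than $L$, a contradiction. ∎

## 4 Weighted Breakpoints Do Not Detect Depth

Fix $0<p\le1$. Theorem 3.4 shows that a shallower generic network cannot avoid spurious facets. We now show that their total $p$-mass can be made arbitrarily small.

The argument rests on a difference between the two hidden layers. Contributions that cancel on the hyperplane of a *single first-layer neuron* leave only a small weight after perturbation, because they move together. Facets of *different second-layer neurons* move apart. We first quantify this difference. We then trade cancellations of the second kind for cancellations of the first kind, and finally apply the trade to an exact representation.

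Let $E_p(f)$ be the infimum of all $M$ such that, for every $\varepsilon>0$, some architecture $(d,n_1,n_2,1)$ has a nonempty open set of parameters $\eta$ with $\|f_\eta-f\|_\infty<\varepsilon$ and $M_p(f_\eta)\le M$. By definition, $E_p$ is lower semicontinuous with respect to $\|\cdot\|_\infty$. Our goal is $E_p(f)\le M_p(f)$.

### 4.1 The Cost of a Perturbation

**Definition 4.1.** An *expression* is a formula
$$
g=z_0+\sum_{j=1}^J v_j[z_j]_+,\qquad z_j=(\text{affine})+\sum_i w_{ji}[h_i]_+\quad(0\le j\le J),
$$
where $v_j=\pm1$ and the $h_i$ are affine, with unit gradients and distinct zero hyperplanes $H_i$. We call $z_1,\dots,z_J$ its *gates*. The expression is *regular* if, for each gate, $Z_j=\{z_j=0\}$ has empty interior and meets every $H_i$ in dimension at most $d-2$. In this case we put
$$
\beta_i(x)=w_{0i}+\sum_{j\ge1:\ z_j(x)>0}v_jw_{ji},\qquad
\operatorname{cost}_1=\sum_i\int_{H_i\cap P}|\beta_i|^p,\qquad
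\operatorname{cost}_2=\sum_{j\ge1}\int_{Z_j\cap P}\|\nabla z_j\|^p .
$$

Every network with two hidden layers has an expression, by rescaling and the identity $[-h]_+=[h]_+-h$. For a fixed gate $z$ and fixed hyperplanes, the gate $z-\tau$ satisfies the regularity condition for all but finitely many constants $\tau$.

**Lemma 4.2.** *A regular expression satisfies $E_p(g)\le\operatorname{cost}_1+\operatorname{cost}_2$.*

*Proof.* On a neighborhood of $P$, the expression is realized by a parameter $\theta$ with two hidden layers. The affine parts use additional first-layer neurons $x_k+2$, and $z_0$ uses a second-layer neuron $z_0+\text{const}$. These neurons are strictly active on $P$. It suffices to bound $\limsup_{\eta\to\theta}M_p(f_\eta)$.

The sets $H_i\cap H_{i'}$ for $i\ne i'$ and the sets $H_i\cap Z_j$ lie in finitely many affine subspaces of dimension $d-2$. Let $N_\rho$ be the open $\rho$-neighborhood of their union. Every hyperplane meets $N_\rho\cap P$ in volume $O(\rho)$. For $\eta$ near $\theta$, the weights of $f_\eta$ are bounded and $B(f_\eta)$ lies in boundedly many hyperplanes. So $N_\rho$ contributes $O(\rho)$, uniformly in $\eta$.

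Cover $P\setminus N_\rho$ by finitely many small open balls whose closures are of one of two kinds.

- The closure meets exactly one $H_i$ and no $Z_j$. For $\eta$ near $\theta$, the function $f_\eta$ is there an affine function plus $\beta[h]_+$, where $\beta\to\beta_i$ and $h\to h_i$ as $\eta\to\theta$.
- The closure meets no $H_i$. The perturbed gates are then affine on it and converge to the $z_j$, none of which vanishes identically. By subadditivity, the $p$-mass of $f_\eta$ is at most the sum of the $p$-masses contributed by the individual gates.

The integral of a compactly supported continuous function over a hyperplane depends continuously on the hyperplane. Using a partition of unity, the contribution of $P\setminus N_\rho$ is therefore asymptotically at most the two costs computed on the union of the balls. Let the radii of the balls, and then $\rho$, tend to zero. ∎

### 4.2 Removing Cancelling Pairs

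We will add smooth functions to the gates. The next lemma realizes such functions in the first layer.

**Lemma 4.3.** *For every $b\in C_c^\infty(\Omega)$ there is a constant $C$ with the following property. For every integer $n\ge1$ and every Borel set $X\subseteq P$, there is a finite sum $b^n=(\text{affine})+\sum_k a_k[h_k]_+$, with $\|\nabla h_k\|=1$, such that*
$$
\|b^n-b\|_\infty\le\frac C{n^2},\qquad \|\nabla b^n-\nabla b\|\le\frac Cn\ \text{ a.e. on }P,\qquad
\sum_k|a_k|^p\operatorname{vol}(X\cap\{h_k=0\})\le Cn^{1-p}|X| .
$$
*The hyperplanes $\{h_k=0\}$ can be chosen distinct from each other and from finitely many given ones.*

*Proof.* On $P$, expand $b$ as a constant plus $\sum_{\omega\in\mathbb Z^d\setminus\{0\}}\alpha_\omega\cos(\pi\omega\cdot x+\vartheta_\omega)$. The coefficients decay faster than every power of $\|\omega\|$. Discard a tail of $C^1$-norm at most $n^{-2}$.

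Each remaining term is a function of $u\cdot x$, where $u=\omega/\|\omega\|$, with second derivative bounded by $K_\omega=\pi^2\|\omega\|^2|\alpha_\omega|$. Interpolate it linearly on the grid $\xi+\frac1n\mathbb Z$, using finitely many knots that cover the range of $u\cdot x$ on $P$. The error is at most $K_\omega/n^2$ in value and $K_\omega/n$ in slope, and every jump of the slope is at most $K_\omega/n$.

By Fubini's theorem, the mean of
$$
\sum_{t\in\xi+\frac1n\mathbb Z}\operatorname{vol}(X\cap\{u\cdot x=t\})
$$
over $\xi\in[0,1/n]$ is $n|X|$. The sum is thus at most $n|X|$ for a set of $\xi$ of positive measure, which also lets us avoid any finite family of hyperplanes. The claim follows because $\sum_\omega K_\omega$ and $\sum_\omega K_\omega^p$ are finite. ∎

A *cancelling pair* of an expression consists of two gates $z_j,z_{j'}$ with $v_j=-v_{j'}$ and an open convex set $U\subseteq\Omega$ on which both equal the same nonconstant affine function.

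**Proposition 4.4.** *Consider a regular expression $g$ and finitely many cancelling pairs, such that pairs sharing a gate have disjoint open sets. Let $U_j$ be the union of the open sets of the pairs containing $z_j$. Then*
$$
E_p(g)\le\operatorname{cost}_1+8\sum_{j\ge1}\int_{(Z_j\cap P)\setminus U_j}\|\nabla z_j\|^p .
$$

*Proof.* We flatten both gates of a pair by adding the same smooth function to them. The hyperplanes that realize this function extend through the whole cube, so we add four gates per pair that cancel their weights.

**Smooth gates.** Fix $s\in(0,1)$. Let $r$ be a pair, with open set $U$ and common affine function $z$. We write $j\in r$ for its two indices and choose:

- a function $\varphi_r\in C_c^\infty(U)$ with values in $[0,1]$, from which we define $b_r=-(1-s)\varphi_rz$;
- a function $\chi_r\in C_c^\infty(U)$ such that $z<\chi_r$ on $\operatorname{supp}\varphi_r$ and $0$ is a regular value of $z-\chi_r$ on $U$;
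- a function $\psi_r\in C_c^\infty(U\cap\{z<\chi_r\})$ with $\psi_r\ge|\varphi_rz|$.

To obtain $\chi_r$, take $\chi\ge0$ in $C_c^\infty(U)$, positive on $\operatorname{supp}\varphi_r$, and multiply it by a large regular value of $z/\chi$ on $\{\chi>0\}$. Such values exist by Sard's theorem. Points with $\chi=0$ cause no difficulty, since $\nabla\chi=0$ there. Note that $\chi_r$ and $\psi_r$ do not depend on $s$.

Keep $z_0$ and replace the gates by
$$
\begin{aligned}
\zeta_j&=z_j+\textstyle\sum_{r\ni j}b_r &&\text{with output weight } v_j,\\
\zeta_{jr}&=s(z_j-\chi_r)-\psi_r &&\text{with output weight } v_j\quad(j\in r),\\
\zeta'_{jr}&=s(z_j-\chi_r)-\psi_r+b_r &&\text{with output weight } -v_j\quad(j\in r).
\end{aligned}
$$
We have $\zeta_j=\bigl(1-(1-s)\sum_{r\ni j}\varphi_r\bigr)z_j$, and the first factor is at least $s$. The gates $\zeta_{jr}$ and $\zeta'_{jr}$ are negative on $\operatorname{supp}\psi_r$ and equal $s(z_j-\chi_r)$ elsewhere. Hence
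$$
\operatorname{sign}\zeta_j=\operatorname{sign}z_j,\qquad \operatorname{sign}\zeta_{jr}=\operatorname{sign}\zeta'_{jr}=\operatorname{sign}(z_j-\chi_r),\qquad [\zeta_{jr}]_+=[\zeta'_{jr}]_+ . \tag{1}
$$
The new formula differs from $g$ by $\sum_r b_r\sum_{j\in r}v_j\mathbf 1[z_j>0]$. This is zero, because the inner sum vanishes on the support of $b_r$.

On each closed cell of the arrangement $\{H_i\}$, each new gate $\zeta$ is the restriction of a smooth function whose gradient is nonzero at its zeros in that cell. The set
$$
X_n=P\cap\bigcup_\zeta\{|\zeta|\le2/n\}
$$
therefore satisfies $|X_n|=O(1/n)$, and the coarea formula gives
$$
\limsup_{n\to\infty}\ n\int_{P\cap\{|\zeta|\le2/n\}}\|\nabla\zeta\|^{1+p}\,dx\ \le\ 8\int_{P\cap\{\zeta=0\}}\|\nabla\zeta\|^p . \tag{2}
$$
Indeed, the bound holds with constant $4$ on each closed cell, and almost every zero lies in at most two closed cells.

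**Discretization.** Apply Lemma 4.3 with $X=X_n$ once to each of the functions $b_r,\chi_r,\psi_r$, using new hyperplanes each time. Substitute the approximation in every gate in which the function occurs. This turns $\zeta$ into a function $\zeta^n$ with $\|\zeta^n-\zeta\|_\infty\le1/n$ for large $n$. By the coarea formula, there is $\tau_\zeta\in(0,1/n)$ such that the gate $\zeta^n-\tau_\zeta$ is regular and
$$
\int_{P\cap\{\zeta^n=\tau_\zeta\}}\|\nabla\zeta^n\|^p\le n\int_{P\cap\{|\zeta|\le2/n\}}\|\nabla\zeta^n\|^{1+p}\,dx . \tag{3}
$$
These gates form a regular expression $g_n$ with $\|g_n-g\|_\infty\to0$. On $P\setminus X_n$, the gate $\zeta^n-\tau_\zeta$ has the sign of $\zeta$. We estimate the costs of $g_n$.

**Old hyperplanes.** Only gates derived from a $z_j$ with $w_{ji}\ne0$ contribute on $H_i$. For such $j$, the hyperplane $H_i$ misses $U_j$, because $z_j$ is locally affine there. At almost every $x\in H_i\cap P$, all gates derived from $z_j$ therefore have the nonzero sign of $z_j(x)$ for large $n$. The contributions of $\zeta_{jr}$ and $\zeta'_{jr}$ cancel, so the coefficient at $x$ is eventually $\beta_i(x)$. By dominated convergence, the old hyperplanes contribute $\operatorname{cost}_1+o(1)$.

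**New hyperplanes.** Let $a_k[h_k]_+$ be a new neuron and let $x\in P\setminus X_n$. If the neuron belongs to $\chi_r$ or $\psi_r$, its coefficient at $x$ is zero by (1). If it belongs to $b_r$, its coefficient is
$$
a_k\sum_{j\in r}v_j\bigl(\mathbf 1[z_j(x)>0]-\mathbf 1[z_j(x)>\chi_r(x)]\bigr).
$$
This is also zero: outside the open set of $r$ each summand vanishes, and inside it the two summands are opposite. On $X_n$, the coefficient is at most $4|a_k|$ in absolute value. By Lemma 4.3, the new hyperplanes contribute $O(n^{1-p}|X_n|)=O(n^{-p})$.

**Second layer.** By (2), (3) and $\|\nabla\zeta^n-\nabla\zeta\|=O(1/n)$, the second cost of $g_n$ is asymptotically at most
$$
8\sum_{j\ge1}\int_{Z_j\cap P}\Bigl(1-(1-s)\sum_{r\ni j}\varphi_r\Bigr)^p\|\nabla z_j\|^p+16\,s^p\sum_r\sum_{j\in r}\int_{P\cap\{z_j=\chi_r\}}\|\nabla(z_j-\chi_r)\|^p .
$$
By Lemma 4.2 and lower semicontinuity, $E_p(g)$ is at most $\operatorname{cost}_1$ plus this quantity. Let $s\to0$, and then let each $\varphi_r$ increase to the indicator function of its open set. ∎

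### 4.3 Two Hidden Layers Suffice

We use the following result of Brunck et al. (2026, Theorem 1): *every CPWL function $\mathbb R^d\to\mathbb R$ is computed exactly by a ReLU network with two hidden layers.* In such a network, we pair almost all of each second-layer facet with one side of a thin tent. The crest of the tent passes the weight of the facet to a first-layer hyperplane.

**Theorem 4.5.** *Let $0<p\le1$, let $f$ be CPWL, and let $\varepsilon>0$. Some architecture $(d,n_1,n_2,1)$ has a nonempty open set of generic parameters $\eta$ with*
$$
\|f_\eta-f\|_\infty<\varepsilon\qquad\text{and}\qquad|M_p(f_\eta)-M_p(f)|<\varepsilon .
$$

*Proof.* By Lemma 2.1 and (G1), it suffices to show $E_p(f)\le M_p(f)$.

**Preparation.** Take an expression $f=z_0+\sum_jv_j[z_j]_+$, not necessarily regular. Add hyperplanes with zero coefficients until every gate is positive, negative or identically zero on each open cell of the arrangement.

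We may assume that no $H_i$ contains a facet of $P$. Indeed, this holds for $f(\lambda\,\cdot)$ for all $\lambda<1$ close to $1$. These functions converge to $f$, and their $p$-mass is at most $\lambda^{p-d+1}M_p(f)$.

Let $\sigma$ range over the nonempty intersections of $\Omega$ with the relatively open facets of the arrangement. An *incidence* is a triple $(j,\sigma,t)$, with $j\ge1$, $\sigma\subseteq H_i$ and $t\in\{h_i,-h_i\}$, such that $z_j=\alpha t$ for some $\alpha>0$ on the cell adjacent to $\sigma$ on the side $t>0$. The slope $\alpha$ depends on the incidence. Every gate is positive, negative or identically zero on $\sigma$, so
$$
c_f(\sigma)=w_{0i}+\sum_{j\ge1:\ z_j>0\text{ on }\sigma}v_jw_{ji}+\sum_{\text{incidences }(j,\sigma,t)}v_j\alpha . \tag{4}
$$

**Tents.** Fix $s\in(0,1)$. For each $\sigma$, choose a $(d-1)$-dimensional polytope $\sigma'\subseteq\sigma$ with $\operatorname{vol}(\sigma\setminus\sigma')\le s$. Describe the infinite prism $\sigma'+\mathbb R\nabla h_i$ by its facet inequalities $m\le0$, and let $D_\sigma=\sum_m[m]_+$. For $\kappa>0$ and each incidence, put
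$$
y=\kappa-\alpha[t]_+-s[-t]_+-D_\sigma .
$$
Since $0\le[y]_+\le\kappa$, the function
$$
g_\kappa=z_0+\sum_jv_j[z_j-\kappa]_+-\sum_{\text{incidences}}v_j[y]_+
$$
converges uniformly to $f$ as $\kappa\to0$. Its expression is regular for all small $\kappa>0$.

Write $[y]_+=[-y]_++y$ and absorb the terms $-v_jy$ into $z_0$. By regularity, this changes neither cost. For small $\kappa$, the gates $z_j-\kappa$ and $-y$ then form a cancelling pair on
$$
U=\{x+r\nabla t\mid x\in\operatorname{relint}\sigma',\ 0<r<2\kappa/\alpha\},
$$
where both equal $\alpha t-\kappa$. Pairs sharing a gate have disjoint sets for small $\kappa$, so Proposition 4.4 applies. We compute its bound as $\kappa\to0$ with $s$ fixed. The constants in $O(\cdot)$ below depend only on the expression of $f$.

**First layer.** The set $\{z_j>\kappa\}$ increases to $\{z_j>0\}$, and the set $\{y>0\}$ decreases to $\sigma'$. On each hyperplane other than $\operatorname{aff}(\sigma)$, the contribution of a tent over $\sigma$ thus tends to zero almost everywhere. On $\sigma'$ it is $v_j(\alpha+s)$.

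By (4), the limiting coefficient is $c_f(\sigma)+O(s)$ on $\sigma'$ and $O(1)$ on $\sigma\setminus\sigma'$. It is zero almost everywhere on the hyperplanes newly introduced by the $D_\sigma$. By dominated convergence, the first cost tends to at most $M_p(f)+O(s^p)$.

**Second layer.** Consider the level set $\{z_j=\kappa\}$ inside the intersection of $P$ with a closed cell. For small $\kappa$ it is empty, unless $z_j$ is positive and nonconstant on the open cell. In that case its volume is asymptotically at most that of the parallel slice $\{z_j=0\}$. This slice has volume zero unless it corresponds to an incidence $(j,\sigma,t)$. It then has volume $\operatorname{vol}(\sigma)$, while the part of the level set inside $U$ has volume $\operatorname{vol}(\sigma')$. The unpaired parts of these gates therefore contribute $O(s)$.

Within its prism, the zero set of a tent consists of two translates of $\sigma'$. The one at $t=\kappa/\alpha$ lies in $U$ up to a null set. On the one at $t=-\kappa/s$ we have $\|\nabla y\|=s$. The rest of the zero set lies in boundedly many hyperplanes, carries bounded gradients, and shrinks to the relative boundary of $\sigma'$. Its contribution tends to zero.

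Altogether, lower semicontinuity gives $E_p(f)\le M_p(f)+O(s^p)$. Let $s\to0$. ∎

The number of layers cannot be reduced.

**Proposition 4.6.** *Let $0<p\le1$. If networks $g_k$ with one hidden layer converge uniformly on $P$ to $f=\max\{0,x_1,x_2\}$, then $M_p(g_k)\to\infty$.*

*Proof.* Suppose the masses are bounded along a subsequence. On $\frac12P$, write $g_k=(\text{affine})+\sum_ic_i|h_i|$, with unit gradients and distinct hyperplanes that meet $\frac12P$. The volume of such a hyperplane in $\Omega$ is bounded below. Hence $\sum_i|c_i|^p$ is bounded, and so is $\sum_i|c_i|$. By weak compactness of measures, $f=(\text{affine})+\int|h|\,d\mu(h)$ on $\frac12P$ for a finite signed measure $\mu$.

By dominated convergence, $\lim_{t\downarrow0}(f(tv)-f(-tv))/t$ is then linear in $v$. But this limit is $\max\{0,v_1,v_2\}+\min\{0,v_1,v_2\}$, which equals $1$ at each of $e_1$, $e_2$ and $e_1+e_2$. ∎

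### 4.4 Convergence of Weighted Complexes

The approximations reproduce more than the total mass. Let $\Sigma=\{\pm ee^\top\mid\|e\|=1\}$, and let $e(x)$ be a unit normal of $B(f)$ at $x$. We encode the position, direction and weight of all facets in the measure $V_f$ on $P\times\Sigma$ given by
$$
\int\Phi\,dV_f=\int_{B(f)\cap\Omega}\Phi\bigl(x,\operatorname{sign}(c_f)\,ee^\top\bigr)\,|c_f| .
$$

**Corollary 4.7.** *For every CPWL function $f$ there are generic networks $g_k$ with two hidden layers such that $\|g_k-f\|_\infty\to0$ and $V_{g_k}\to V_f$ weakly.*

*Proof.* Take $g_k$ from Theorem 4.5 with $p=1$ and $\varepsilon=1/k$. We follow the argument of Reshetnyak (1968). Let $V$ be a subsequential weak limit of the $V_{g_k}$. Disintegrate it into a measure $\nu$ on $P$ and probability measures $\nu_x$ on $\Sigma$, with barycenters $A(x)$.

The distributional Hessian of a CPWL function $g$ is $c_g\,ee^\top\operatorname{vol}|_{B(g)}$. Passing to the limit gives $D^2f=A\nu$ on $\Omega$. In the Frobenius norm, we obtain
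$$
\int_\Omega\|A\|_F\,d\nu=M_1(f)=\nu(P).
$$
Since $\Sigma$ lies in the unit sphere, it follows that $\nu(\partial P)=0$ and $\|A\|_F=1$ almost everywhere. By strict convexity, $\nu_x$ is the point mass at $A(x)$. Hence $V=V_f$. ∎

Let $|D_1^2f|(\Omega)$ be the total variation of the distributional Hessian with respect to the nuclear norm. Ambrosio et al. (2023, Theorem 2.4) prove that if it is finite, then there are CPWL functions $f_k\to f$ in $L^1(\Omega)$ with $M_1(f_k)\to|D_1^2f|(\Omega)$. CPWL functions on the cube extend to $\mathbb R^d$. Theorem 4.5 and a diagonal argument therefore give the following.

**Corollary 4.8.** *If $f\in L^1(\Omega)$ and $|D_1^2f|(\Omega)<\infty$, then there are generic networks $g_k$ with two hidden layers such that $g_k\to f$ in $L^1(\Omega)$ and $M_1(g_k)\to|D_1^2f|(\Omega)$.*

## 5 Two Hidden Layers Suffice for Stable Convexity

For convex $f$, the networks of Section 4 still have facets of small negative weight. In this section we give an independent construction that has none. We write the target as a sum of ridge functions, which need not be convex individually. The second layer then corrects the weights locally, by adding sums of ridge functions that nearly cancel.

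### 5.1 Convexity and Ridge Functions

The following criterion is in the spirit of Gagneux et al. (2025).

**Lemma 5.1.** *Let $g=c+\sum_jv_j[z_j]_+$ with $v_j>0$ and $z_j=b_j+\sum_iw_{ji}[h_i]_+$, where the $h_i$ are arbitrary affine functions. Suppose that*
$$
\sum_{j:\ z_j(x)>0}v_jw_{ji}\ge0\qquad\text{whenever }h_i(x)=0 . \tag{5}
$$
*Then $g$ is convex on $\mathbb R^d$.*

*Proof.* Fix $x$. The function $c+\sum_{j:\,z_j(x)>0}v_jz_j$ is at most $g$ and agrees with $g$ at $x$. By (5), it is convex near $x$. So the restriction of $g$ to a line has no concave kink. ∎

**Lemma 5.2.** *Let $q$ be a polynomial whose Hessian is positive definite on $Q=[-2,2]^d$. There are unit vectors $u_1,\dots,u_N$, univariate polynomials $q_i$ and continuous functions $\lambda_i\ge0$ on $Q$ such that, on $Q$,*
$$
q(x)=\sum_iq_i(u_i\cdot x),\qquad D^2q(x)=\sum_i\lambda_i(x)\,u_iu_i^\top .
$$

*Proof.* Powers of linear forms span all polynomials, which gives the first identity.

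For the second, take a basis of the symmetric matrices consisting of matrices $uu^\top$. Its sum is positive definite. By congruence, every positive definite matrix is the sum of such a basis, and nearby matrices have positive coordinates in that basis. This gives the second identity locally, and a finite partition of unity gives it on $Q$. Finally, combine the two lists of directions, filling in with zeros. ∎

### 5.2 The Construction

**Theorem 5.3.** *Let $f\colon P\to\mathbb R$ be continuous and convex, and let $\varepsilon>0$. Some architecture $(d,n_1,n_2,1)$ has a nonempty open set of parameters $\eta$ such that $f_\eta$ is convex on $\mathbb R^d$ and $\|f_\eta-f\|_\infty<\varepsilon$.*

*Proof.* Approximate $f$ by a maximum of finitely many affine functions, mollify, add a small multiple of $\|x\|^2$, and approximate in $C^2(Q)$ by a polynomial. We may thus assume that $f=q$ is as in Lemma 5.2. After adding a constant, $q\ge2$ on $P$.

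**The required correction.** Let $D=K\sum_{k=1}^d([x_k-1]_++[-x_k-1]_+)$, with $K>0$ so large that $q-D<0$ on $\partial Q$. Put $\gamma=\min\{1,[q-D]_+\}$ and
$$
\mu_i(x)=\gamma(x)\bigl(\lambda_i(x)-q_i''(u_i\cdot x)\bigr).
$$
The vector $\mu(x)$ vanishes on $\partial Q$ and lies in the linear space $\Lambda=\{\mu\mid\sum_i\mu_iu_iu_i^\top=0\}$. Taking positive and negative parts of its coordinates in a suitably scaled basis, we write
$$
\mu(x)=\sum_k\varphi_k(x)\,\mu^k,
$$
with finitely many $\mu^k\in\Lambda$ and continuous $\varphi_k\colon Q\to[0,1]$ that vanish on $\partial Q$.

**The network.** We choose, in this order, a small $\delta>0$, large integers $J$ and $n$, and a large constant $K'$. Let
$$
S(t)=\frac1J\sum_{j=1}^J\Bigl[t-\frac jJ\Bigr]_+ .
$$
Both one-sided slopes of $S$ at $t$ are within $1/J$ of $\min\{1,[t]_+\}$. By universal approximation (Leshno et al., 1993), there are networks $\Phi_k$ with one hidden layer and $|\Phi_k-\varphi_k|<1/(2J)$ on $Q$.

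Fix an integer $T>2\sqrt d$. The *grid neurons* are $[u_i\cdot x-t]_+$ for $t\in\frac1n\mathbb Z\cap[-T,T)$. For a univariate polynomial $r$, let $Ir$ be its linear interpolant on $\frac1n\mathbb Z\cap[-T,T]$, written as a constant plus a combination of the functions $[\,\cdot-t]_+$. Its coefficient at $t>-T$ is $r''(t)/n+O(n^{-2})$. With $r_0(t)=t^2/2$, put
$$
\tilde q(x)=\sum_i(Iq_i)(u_i\cdot x),\qquad R_k(x)=n\sum_i\mu_i^k\,(Ir_0)(u_i\cdot x).
$$
On $Q$ we have $\tilde q=q+O(n^{-2})$. Since $\sum_i\mu_i^k(u_i\cdot x)^2=0$, we also have $R_k=O(1/n)$ on $Q$. For $t>-T$, the grid neuron $(i,t)$ has coefficient exactly $\mu_i^k$ in $R_k$.

Let $D'=K'\sum_{k=1}^d([x_k-2]_++[-x_k-2]_+)$. The first layer consists of the grid neurons and, separately, the neurons of $D$, $D'$ and the $\Phi_k$. Let $W$ be the sum of all these neurons, with coefficient $\delta/n$ for grid neurons and $n^{-1/2}$ for the others. Define
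$$
g=[W+D+1]_++S(\tilde q-D-D')+\frac1n\sum_kS(\Phi_k+R_k-D').
$$
This is a network with two hidden layers and positive output weights.

**Approximation.** On $P$ we have $D=D'=0$ and $\tilde q\ge1$, so $S(\tilde q)-\tilde q$ is constant. Moreover, $0\le W\le4NT^2\delta+O(n^{-1/2})$, and the last sum in $g$ is $O(1/n)$. After adjusting the output bias, $\|g-q\|_\infty<\varepsilon$ for small $\delta$ and large $n$. This persists for nearby parameters.

**Convexity outside $Q$.** On $\partial Q$, every argument of $S$ is at most $3/(4J)$ for large $n$. Without the term $D'$ these arguments are Lipschitz on $\mathbb R^d$, and $D'\ge K'\operatorname{dist}(\cdot,Q)$. For large $K'$, all preactivations inside the terms $S(\cdot)$ are therefore at most $-c(1+\|x\|)$ outside the interior of $Q$, for some $c>0$. They remain negative there for all nearby parameters. The remaining neuron $W+D+1$ has strictly positive weights and bias. Hence (5) holds outside the interior of $Q$ for all nearby parameters.

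**Convexity on $Q$.** Let $x\in Q$, and count each second-layer neuron that vanishes at $x$ arbitrarily as active or inactive. The active output weights in the terms $S(\cdot)$ sum to $\tilde\gamma\le1$ and $\tilde\varphi_k/n$, respectively, where for large $n$
$$
|\tilde\gamma-\gamma(x)|\le2/J,\qquad|\tilde\varphi_k-\varphi_k(x)|\le2/J .
$$
We evaluate the sum in (5) for each first-layer neuron whose preactivation vanishes at $x$.

- For a grid neuron $(i,t)$ we have $t=u_i\cdot x>-T$. The sum, multiplied by $n$, is
$$
\delta+\tilde\gamma\,q_i''(t)+\sum_k\tilde\varphi_k\mu_i^k+O(1/n)=\delta+\gamma(x)\lambda_i(x)+O(1/J+1/n).
$$
The implied constants depend only on $T$, the $q_i$ and the $\mu^k$.
- For a neuron of $D$, the sum is $n^{-1/2}+K(1-\tilde\gamma)$.
- For a neuron of $\Phi_k$, the sum is $n^{-1/2}+O(1/n)$.
- For a neuron of $D'$ we have $x\in\partial Q$, and the sum is $n^{-1/2}$.

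All four are strictly positive once $J$, and then $n$, are large.

Suppose that (5) failed at points of $Q$ for a sequence of parameters converging to that of $g$. Along a subsequence, the offending neuron and the active set are fixed and the points converge. The limit contradicts one of the strict inequalities above. Thus (5) holds on $\mathbb R^d$ for a whole neighborhood of parameters, and Lemma 5.1 completes the proof. ∎

**Remark 5.4.** One hidden layer does not suffice in Theorem 5.3. For a convex CPWL function $g$ and a cutoff $\chi\in C_c^\infty(\Omega)$ with $\chi\ge\mathbf 1_{\frac12\Omega}$, we have $M_1(g;\frac12\Omega)\le\int g\,\Delta\chi\,dx$. This is bounded along any uniformly convergent sequence. After rescaling, Proposition 4.6 excludes the target $\max\{0,x_1,x_2\}$.

## 6 Open Questions

Theorems 3.4 and 4.5 settle the stability of the generic depth hierarchy for every $p\in[0,1]$. They are qualitative, and several quantitative questions remain.

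1. **Size of the Gap:** Theorem 3.4 gives an additive excess of breakpoint volume. For each $L\ge3$, can the ratio between the volume required with $L-1$ hidden layers and the volume of a generic target with $L$ hidden layers be arbitrarily large?

2. **Width:** We have not bounded the widths in Theorems 4.5 and 5.3. How fast must they grow as $\varepsilon\to0$, and how does the rate deteriorate as $p\to0$?

3. **Exact Representations:** Does every CPWL function have an exact representation with two hidden layers near which all parameters have $p$-mass at most $M_p(f)+\varepsilon$? Our construction changes the function slightly.

## References

- L. Ambrosio, C. Brena, S. Conti (2023). Functions with bounded Hessian–Schatten variation: density, variational and extremality properties. arXiv:2302.12554.
- B. Amos, L. Xu, J. Z. Kolter (2017). Input convex neural networks. *ICML*.
- S. Aziznejad, J. Campos, M. Unser (2023). Measuring complexity of learning schemes using Hessian–Schatten total variation. *SIAM J. Math. Data Sci.*
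- E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, A. Yehudayoff (2025). On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.
- F. Brunck, C. Hertrich, K. Rueß, J. Stade, A. Yehudayoff (2026). Two ReLU layers is all you need. arXiv:2610.28587.
- Y. Chen, Y. Shi, B. Zhang (2019). Optimal control via neural networks: a convex approach. *ICLR*.
- A. Gagneux, M. Massias, E. Soubies, R. Gribonval (2025). Convexity in ReLU neural networks: beyond ICNNs? arXiv:2501.03017.
- M. Grillo, C. Hertrich, G. Loho (2025). Depth-bounds for neural networks via the braid arrangement. arXiv:2502.09324.
- M. Grillo, G. Montúfar (2026). Most ReLU networks admit identifiable parameters. arXiv:2605.03601.
- C. Haase, C. Hertrich, G. Loho (2023). Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. arXiv:2302.12553.
- B. Hanin, D. Rolnick (2019). Complexity of linear regions in deep networks. *ICML*.
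- C. Hertrich, A. Basu, M. Di Summa, M. Skutella (2021). Towards lower bounds on the depth of ReLU neural networks. arXiv:2105.14835.
- M. Leshno, V. Y. Lin, A. Pinkus, S. Schocken (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*.
- J. Nash (1954). $C^1$ isometric imbeddings. *Ann. of Math.*
- G. Ongie, R. Willett, D. Soudry, N. Srebro (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*.
- M. S. Paterson, F. F. Yao (1990). Efficient binary space partitions for hidden-surface removal and solid modeling. *Discrete Comput. Geom.*
- M. Phuong, C. H. Lampert (2020). Functional vs. parametric equivalence of ReLU networks. *ICLR*.
- Yu. G. Reshetnyak (1968). Weak convergence of completely additive vector functions on a set. *Siberian Math. J.*
- I. Safran (2026). Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
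- M. Telgarsky (2016). Benefits of depth in neural networks. *COLT*.
- Q. Xia (2003). Optimal paths related to transport problems. *Commun. Contemp. Math.*
- J. P. Zimmermann (2026). Two hidden layer suffice: the caterpillar net. arXiv:2610.26795.
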